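# Sharp performance guarantees for greedy actuator selection from the poles of the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuators in large networks are often placed greedily, although the average and worst-case control energy metrics are not submodular. The available guarantees depend on the conditioning of the controllability Gramians, and they deteriorate when the existing actuators are weak. Here we bound the *submodularity ratio* of the average energy using only the poles of the system. If the poles are distinct and $\mu$ is their *constant of interpolation*, the largest eigenvalue of an explicit matrix, then the ratio is at least $1/\mu^2$. For real poles it is at least $2/(1+\mu^2)$. For every set of two or more poles, the first bound is optimal up to an absolute factor, and the second is exactly optimal. For real poles, the worst-case approximation factor of the greedy algorithm as a function of $\mu$ is exactly $1-e^{-2/(1+\mu^2)}$. Because the bounds do not involve the actuators, they also give guarantees for the minimum eigenvalue of the Gramian and for networks with no existing actuators, using an enlarged budget.

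## I. Introduction

The energy needed to steer a dynamical network depends strongly on where its actuators are placed. This energy is described by the inverse of the controllability Gramian, and choosing actuators to reduce it is a combinatorial problem that is usually attacked with a greedy algorithm.

For *submodular* metrics, the greedy algorithm achieves a fraction $1-1/e$ of the optimum [1]. The two metrics that measure energy most directly, the negative trace of the inverse Gramian and the minimum eigenvalue, are not submodular [2], [3]. Summers and Kamgarpour [3] obtained guarantees for them by bounding the *submodularity ratio* [4] and the *curvature* [5]. They also identified three limitations. The bounds are conservative, the trace bound needs a controllable base set of actuators, and the eigenvalue bound is vacuous unless every candidate controls the network alone.

Chamon, Pappas and Ribeiro [6] proved a bound for general sums of positive semidefinite matrices that involves a condition number rather than its square. For rank-one summands there are bounds of the form $1/(1+h)$, where $h$ measures the strength of one candidate relative to the base [7]. Mussmann [8] proves a tight bound of this form for the reciprocal of the trace of the inverse. These bounds tend to zero as the base becomes weak. Jain, Seth and Tomar [9] avoid this dependence for coordinate measurements and a diagonally dominant base matrix, but Gramians generally have neither form.

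Here, we use the fact that all the summands are Gramians of the same dynamics matrix. This gives bounds that are independent of the base actuators, the candidates and the eigenvectors. With $\mu$ as in Definition 2, the results are as follows.

- The submodularity ratio is at least $1/\mu^2$, and at least $2/(1+\mu^2)$ for real poles. A version that requires only some poles to be separated contains the bound $1/(1+h)$ as a special case (Proposition 1, the main result).
- With no base actuators, greedy selection nearly matches the average or worst-case energy of the best $k$ actuators. At fixed accuracy, the budget grows by $\mu^2$ times logarithmic factors (Corollary 2).
- The dependence on $\mu$ is optimal, both for the submodularity ratio and for the greedy algorithm itself (Propositions 3 and 4).

Several ingredients are classical. The near-diagonal modal form of lightly damped Gramians has long been used as an approximation in actuator placement [10]. We use the variational formula for parallel sums [11] and the inverse of a Cauchy matrix [12]. The symmetry behind Lemma 1 is studied in interpolation theory by Garcia and Putinar [13]. The new step is to merge the minimizers associated with single actuators, one mode at a time.

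Section II introduces the problem and the constant $\mu$. Section III proves the guarantees and their tightness. Section IV evaluates them for two classes of networks, and Section V concludes.

## II. Preliminaries

### A. Set functions and submodularity

Let $V$ be a finite set and $f:2^V\to\mathbb R$ a nondecreasing function, and put $f^*=\max_{|S|\le k}f(S)$. Write $\rho_\Omega(S)=f(S\cup\Omega)-f(S)$. The greedy algorithm starts from $S_0=\emptyset$ and obtains $S_{\ell+1}$ by adding an element $\omega\notin S_\ell$ that maximizes $\rho_\omega(S_\ell)$, if any element remains. Its usual output is $S_{greedy}=S_k$.

**Definition 1.** The *submodularity ratio* of $f$ is the largest $\gamma\in[0,1]$ such that
$$\sum_{\omega\in\Omega\setminus S}\rho_\omega(S)\ge\gamma\,\rho_\Omega(S)\qquad\text{for all }S,\Omega\subseteq V.$$

Taking $\Omega$ optimal shows that each greedy step closes at least a fraction $\gamma/k$ of the gap to $f^*$. This gives the following bound.

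**Theorem 1 (Das and Kempe [4]).** For every $\ell\ge0$,
$$f^*-f(S_\ell)\le e^{-\gamma\ell/k}\big(f^*-f(\emptyset)\big).$$

### B. Gramian-based performance metrics

Consider $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$ stable. A *Gramian* of $A$ is a matrix
$$W[B]=\int_0^\infty e^{At}BB^Te^{A^Tt}\,dt$$
with $B$ real. Each candidate $\omega\in V$ has an input vector $b_\omega$ and Gramian $W_\omega=W[b_\omega]$. The base actuators $B_0$ have Gramian $W_0=W[B_0]\succ0$. Put
$$W_S=\sum_{\omega\in S}W_\omega,\qquad \bar W_S=W_0+W_S,\qquad D_\Omega(S)=\bar W_S^{-1}-\bar W_{S\cup\Omega}^{-1}\succeq0.$$
Adding $\Omega$ to $S$ lowers the energy needed to reach a state $x$ by $x^TD_\Omega(S)x$. From now on,
$$f(S)=\operatorname{tr}W_0^{-1}-\operatorname{tr}\bar W_S^{-1},$$
and $\gamma$ is the submodularity ratio of this function. Eigenvalues of Hermitian matrices are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The bounds given by [3, Proposition 2] and [6, Theorem 3] are, respectively,
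$$\gamma\ge\frac{\min_\omega\operatorname{tr}W_\omega}{\max_\omega\operatorname{tr}W_\omega}\left(\frac{\min_\omega\lambda_n(\bar W_\omega)}{\lambda_1(\bar W_V)}\right)^2,\qquad \gamma\ge\frac{\lambda_n(W_0)}{\lambda_1(\bar W_V)}.\tag{1}$$

### C. Separation of the poles

Let $-a_1,\dots,-a_n$ be the poles, that is, the eigenvalues of $A$ with multiplicity, and let $\sigma_i=\operatorname{Re}a_i>0$. Define
$$C_{ij}=\frac{2\sqrt{\sigma_i\sigma_j}}{\bar a_i+a_j},\qquad \delta_i=\prod_{j\ne i}\left|\frac{a_i-a_j}{a_i+\bar a_j}\right|,\qquad G_{ij}=\frac{C_{ij}}{\sqrt{\delta_i\delta_j}}.$$
The entry $G_{ij}$ is defined whenever the poles $-a_i$ and $-a_j$ are simple.

**Definition 2.** If the poles are distinct, their *constant of interpolation* is $\mu=\lambda_1(G)$. For any set $J$ of indices of simple poles, let $\mu_J=\lambda_1(G_{JJ})$, with $\mu_\emptyset=0$.

Since $G_{ii}=1/\delta_i$, we have $\mu>1$ when $n\ge2$. For two real poles, $\mu=(\sqrt{a_1}+\sqrt{a_2})/|\sqrt{a_1}-\sqrt{a_2}|$, which takes every value in $(1,\infty)$.

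## III. Performance guarantees from pole separation

We write $\|y\|_X^2=y^*Xy$ for $X\succeq0$, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. We first record a symmetry of $G$.

**Lemma 1.** Suppose the poles are distinct. There is a vector $\theta$ with entries of modulus one, real if the poles are real, such that
$$G^{-1}=\Theta\,\overline G\,\Theta^*,\qquad\Theta=\operatorname{diag}(\theta).$$
Hence $\mu^{-1}I\preceq G\preceq\mu I$. If $Gp=\mu p$, then $q=\Theta\bar p$ satisfies $Gq=q/\mu$ and $|q_i|=|p_i|$ for all $i$.

*Proof.* Let $K_{ij}=1/(\bar a_i+a_j)$ and $s_i=\sqrt{2\sigma_i/\delta_i}$. Then $G_{ij}=s_iK_{ij}s_j$. This is the Gram matrix of the independent functions $s_ie^{-a_it}$ in $L^2(0,\infty)$, so $G\succ0$. The Cauchy inversion formula [12] reads
$$(K^{-1})_{ij}=d_i\,\overline{K_{ij}}\,\bar d_j,\qquad d_i=\frac{\prod_l(a_i+\bar a_l)}{\prod_{l\ne i}(a_i-a_l)}.\tag{2}$$
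Since $|d_i|=s_i^2$, the identity holds with $\theta_i=d_i/|d_i|$. It shows that $G$ and $G^{-1}$ have the same eigenvalues, and that $G^{-1}q=\Theta\,\overline{Gp}=\mu q$. ∎

**Remark:** By Pick's theorem [14], the least supremum norm of an analytic function on the right half-plane taking values $w_i$ at $a_i$ equals the norm of $\xi\mapsto w\circ\xi$ with respect to $\|\cdot\|_G$. By Lemma 1, its maximum over $|w_i|\le1$ is $\mu$. Thus $\mu$ is the classical constant of interpolation. By Carleson's theorem [14], it stays bounded along a family of systems exactly when $\min_i\delta_i$ stays away from zero. The proofs below do not use this interpretation.

Suppose the poles are distinct, and choose eigenvectors $A^Tv_i=-a_iv_i$ that are real for real poles and conjugate for conjugate poles. For $y\in\mathbb C^n$ write $y=\sum_i\tilde y_iv_i$. For an input vector $b$ put $\hat b_i=b^Tv_i/s_i$. Then
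$$\|y\|_{W[b]}^2=\int_0^\infty\Big|\sum_i\hat b_i\tilde y_i\,s_ie^{-a_it}\Big|^2dt=\|\hat b\circ\tilde y\|_G^2.\tag{3}$$

For general $A$, let $J$ index a set of simple poles, and let $\Pi_i$ be the spectral projection of $A^T$ for $i\in J$. For $t\in\mathbb C^J$ put $T(t)=\sum_{i\in J}t_i\Pi_i$, and let $\Pi_0=I-T(\mathbf 1)$. The next lemma bounds these operators in all Gramian seminorms at once.

**Lemma 2.** Let finitely many vectors $t_\omega\in\mathbb C^J$ satisfy $\sum_\omega|t_{\omega i}|^2\le1$ for each $i\in J$. For every Gramian $X$ and all $z_\omega\in\mathbb C^n$,
$$\Big\|\sum_\omega T(t_\omega)z_\omega\Big\|_X^2\le\mu_J^2\sum_\omega\|z_\omega\|_X^2.$$
If the poles are real and distinct, $J=\{1,\dots,n\}$, the $t_{\omega i}$ are nonnegative and the $z_\omega$ are real, then $\mu_J^2$ can be replaced by $(1+\mu^2)/2$.

*Proof.* Both sides are additive in $X$, so we may take $X=W[b]$ for one vector $b$. We may also assume that all poles are distinct. Such matrices are dense, and $W[b]$, $\mu_J$ and the $\Pi_i$ with $i\in J$ vary continuously with $A$.

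Extend $t_\omega$ by zero outside $J$, and put $\xi_\omega=\hat b\circ\tilde z_\omega$ and $\xi=\sum_\omega t_\omega\circ\xi_\omega$. By (3), we must compare $\|\xi\|_G^2$ with $\sum_\omega\|\xi_\omega\|_G^2$. Since $\xi$ is supported on $J$, the Cauchy–Schwarz inequality gives
$$\|\xi\|_G^2\le\mu_J\sum_{i\in J}|\xi_i|^2\le\mu_J\sum_\omega\sum_{i\in J}|\xi_{\omega i}|^2\le\mu_J\,\lambda_1\big((G^{-1})_{JJ}\big)\sum_\omega\|\xi_\omega\|_G^2.$$
By Lemma 1, $\lambda_1((G^{-1})_{JJ})=\mu_J$. This proves the first claim.

In the real case, $G$ has positive entries and $\tau_{ij}=\sum_\omega t_{\omega i}t_{\omega j}\in[0,1]$. For every real vector $\eta$,
$$\sum_\omega\|t_\omega\circ\eta\|_G^2=\sum_{i,j}G_{ij}\tau_{ij}\eta_i\eta_j\le\sum_{i,j}G_{ij}\frac{\eta_i\eta_j+|\eta_i||\eta_j|}{2}\le\frac{1+\mu^2}{2}\|\eta\|_G^2,$$
where the last step uses $\mu^{-1}I\preceq G\preceq\mu I$. Replacing $\eta$ by $\Theta\eta$ gives the same inequality with $G^{-1}$ in place of $G$. Now take $\eta=G\xi$, so that $\|\eta\|_{G^{-1}}=\|\xi\|_G$. Then
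$$\|\xi\|_G^2=\sum_\omega(t_\omega\circ\eta)^T\xi_\omega\le\sum_\omega\|t_\omega\circ\eta\|_{G^{-1}}\|\xi_\omega\|_G\le\sqrt{\tfrac{1+\mu^2}{2}}\,\|\xi\|_G\Big(\sum_\omega\|\xi_\omega\|_G^2\Big)^{1/2}.$$
This proves the second claim. ∎

We also use the following form of the parallel sum formula [11]. For disjoint $S$ and $\Omega$, real $x$, and $z=\bar W_S^{-1}x$,
$$x^TD_\Omega(S)x=\min_{y\in\mathbb C^n}\Big(\|z-y\|_{\bar W_S}^2+\sum_{\omega\in\Omega}\|y\|_{W_\omega}^2\Big).\tag{4}$$
Indeed, the expression being minimized equals $x^T\bar W_S^{-1}x-2\operatorname{Re}(x^Ty)+y^*\bar W_{S\cup\Omega}\,y$. Its minimizer is the real vector $\bar W_{S\cup\Omega}^{-1}x$.

### A. Trace of the inverse Gramian

Let $h_J\ge0$ be the least number such that $\|y\|_{W_\omega}^2\le h_J\|y\|_{W_0}^2$ for all $\omega\in V$ and all $y$ in the range of $\Pi_0$. It compares the candidates with the base only on the modes outside $J$.

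**Proposition 1.** The inequality
$$\sum_{\omega\in\Omega\setminus S}D_\omega(S)\succeq\Gamma\,D_\Omega(S)\qquad\text{for all }S,\Omega\subseteq V\tag{5}$$

holds with each of the following constants:

(a) $\Gamma=1/\mu^2$, if the poles are distinct;

(b) $\Gamma=2/(1+\mu^2)$, if the poles are real and distinct;

(c) $\Gamma=\big(\mu_J^2+(1+\mu_J)^2(1+h_J)\big)^{-1}$, for any stable $A$ and any set $J$ of simple poles.

In particular, $\gamma\ge\Gamma$.

*Proof.* We may assume that $\Omega$ is nonempty and disjoint from $S$. Fix a real $x$, and put $W=\bar W_S$ and $z=W^{-1}x$. Note that $W$ is itself a Gramian. Let $y_\omega$ be the minimizer in (4) for the single actuator $\omega$, so that
$$g_\omega:=x^TD_\omega(S)x=\|z-y_\omega\|_W^2+\|y_\omega\|_{W_\omega}^2.$$
We construct one test vector $y$ for the whole set $\Omega$.

For $i\in J$, let $v_i$ span the range of $\Pi_i$, and write $\Pi_iy_\omega=y_{\omega i}v_i$. Let $m_i$ be the point nearest to the origin in the convex hull of $\{y_{\omega i}:\omega\in\Omega\}\subset\mathbb C$. This point has two properties. First,
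$$m_i=\sum_\omega\phi_{\omega i}\,y_{\omega i},\qquad\phi_{\omega i}\ge0,\qquad\sum_\omega\phi_{\omega i}=1.$$
Second, $\operatorname{Re}(\bar m_iy_{\omega i})\ge|m_i|^2$ for every $\omega$. Put $t_{\omega i}=0$ if $m_i=0$, and $t_{\omega i}=m_i/y_{\omega i}$ otherwise. In the latter case $\operatorname{Re}(1/t_{\omega i})\ge1$. Thus in both cases
$$m_i=t_{\omega i}\,y_{\omega i},\qquad|t_{\omega i}-\tfrac12|\le\tfrac12.$$

Define $y=\Pi_0z+\sum_{i\in J}m_iv_i$. Comparing spectral components gives
$$z-y=\sum_\omega T(\phi_\omega)(z-y_\omega),\qquad y=T(t_\omega)y_\omega+\Pi_0z\quad\text{for each }\omega\in\Omega.\tag{6}$$

For (a), take $J=\{1,\dots,n\}$, so that $\Pi_0=0$. We have $\sum_\omega\phi_{\omega i}^2\le1$ and $|t_{\omega i}|\le1$. Apply Lemma 2 to the first identity in (6) with $X=W$. Apply it to the second, for one $\omega$ at a time, with $X=W_\omega$. This gives
$$\|z-y\|_W^2\le\mu^2\sum_\omega\|z-y_\omega\|_W^2,\qquad\|y\|_{W_\omega}^2\le\mu^2\|y_\omega\|_{W_\omega}^2.$$
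Adding these and using (4) yields $x^TD_\Omega(S)x\le\mu^2\sum_\omega g_\omega$.

For (b), all the vectors are real and $t_{\omega i}\in[0,1]$. The second part of Lemma 2 then replaces $\mu^2$ by $(1+\mu^2)/2$ in both estimates.

For (c), rewrite the second identity in (6) as
$$y=y_\omega-T(\mathbf 1-t_\omega)y_\omega+\Pi_0(z-y_\omega).$$
Since $|1-t_{\omega i}|\le1$ and $\Pi_0=I-T(\mathbf 1)$, Lemma 2 gives
$$\begin{aligned}\|y\|_{W_\omega}&\le(1+\mu_J)\|y_\omega\|_{W_\omega}+\sqrt{h_J}\,\|\Pi_0(z-y_\omega)\|_W\\&\le(1+\mu_J)\big(\|y_\omega\|_{W_\omega}+\sqrt{h_J}\,\|z-y_\omega\|_W\big)\\&\le(1+\mu_J)\sqrt{(1+h_J)\,g_\omega}.\end{aligned}$$
The first identity in (6) gives $\|z-y\|_W^2\le\mu_J^2\sum_\omega g_\omega$. Substituting both bounds in (4) proves (c).

Taking traces in (5) gives $\gamma\ge\Gamma$. ∎

Theorem 1 now gives the following guarantee.

**Corollary 1.** With any of the constants $\Gamma$ in Proposition 1, $f(S_{greedy})\ge(1-e^{-\Gamma})f^*$.

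**Remark:** For $J=\emptyset$, part (c) is the bound $1/(1+h_\emptyset)$, which is at least the second bound in (1). Parts (a) and (b) remove all dependence on the actuators. The curvature admits no nontrivial bound in terms of the poles, since it can approach one already for $n=1$. Existing curvature bounds can still be combined with Proposition 1 through [5].

### B. Minimum eigenvalue and removal of the base actuators

The submodularity ratio of $\lambda_n(W_S)$ can be zero however well the poles are separated, as a diagonal $A$ with coordinate inputs shows. We therefore run the greedy algorithm on a Schatten norm $\|\Sigma\|_r=(\operatorname{tr}\Sigma^r)^{1/r}$ of the inverse Gramian. This is possible because (5) is a matrix inequality.

**Proposition 2.** For every integer $r\ge1$, the function $f_r(S)=-\|\bar W_S^{-1}\|_r$ is nondecreasing and has submodularity ratio at least $\Gamma/r$.

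*Proof.* Let $0\prec\Sigma'\preceq\Sigma$, with norms $N'\le N$, and put $Q=(\Sigma/N)^{r-1}$. We claim that
$$\tfrac1r\operatorname{tr}\big(Q(\Sigma-\Sigma')\big)\le N-N'\le\operatorname{tr}\big(Q(\Sigma-\Sigma')\big).\tag{7}$$
We have $\operatorname{tr}(Q\Sigma)=N$, and Hölder's inequality gives $\operatorname{tr}(Q\Sigma')\le N'$. This proves the upper bound.

If $e$ is a unit eigenvector of $\Sigma'$ with eigenvalue $\lambda$, Jensen's inequality gives $e^T\Sigma^{r-1}e\ge(e^T\Sigma e)^{r-1}\ge\lambda^{r-1}$. Hence $\operatorname{tr}(\Sigma^{r-1}\Sigma')\ge N'^r$, and
$$\operatorname{tr}\big(Q(\Sigma-\Sigma')\big)\le\frac{N^r-N'^r}{N^{r-1}}\le r(N-N').$$

Now take $\Sigma=\bar W_S^{-1}$. By (7) and (5), the marginal gains of $f_r$ satisfy
$$\sum_\omega\rho_\omega(S)\ge\frac1r\sum_\omega\operatorname{tr}\big(QD_\omega(S)\big)\ge\frac\Gamma r\operatorname{tr}\big(QD_\Omega(S)\big)\ge\frac\Gamma r\,\rho_\Omega(S).\qquad∎$$

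To dispense with base actuators we regularize the Gramian, an idea taken from Tzoumas et al. [15]. Here the submodularity ratio bound does not deteriorate as the regularization tends to zero. Put $Z=W[I]$ and $\chi=\lambda_1(Z)/\lambda_n(Z)$. These describe the fully actuated network and depend only on $A$.

**Corollary 2.** Suppose there are $n\ge2$ distinct poles, there are no base actuators, and some set of at most $k$ candidates makes the system controllable. Let $\Gamma$ be as in Proposition 1(a) or (b), let $\eta\in(0,1)$, and put $E^*=\min_{|S|\le k}\|W_S^{-1}\|_r$. Choose $\epsilon$ with $\eta/4\le\epsilon\lambda_1(Z)E^*\le\eta/2$. Run the greedy algorithm on $f_r$ with the fictitious base $W_0=\epsilon Z$ for
$$\ell=\Big\lceil\frac{rk}{\Gamma}\ln\frac{4n^{1/r}\chi}{\eta^2}\Big\rceil$$
steps. Then $S_\ell$ alone makes the system controllable, and
$$\|W_{S_\ell}^{-1}\|_r\le\frac{1+\eta}{1-\eta}\,E^*.$$
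For $r=1$ this bounds the average energy. For $r=\lceil\eta^{-1}\ln n\rceil$ it gives
$$\lambda_n(W_{S_\ell})\ge(1-3\eta)\max_{|S|\le k}\lambda_n(W_S).$$

*Proof.* We have $\|W_0^{-1}\|_r\le n^{1/r}/(\epsilon\lambda_n(Z))\le4n^{1/r}\chi E^*/\eta$. Theorem 1 and Proposition 2 give
$$\|\bar W_{S_\ell}^{-1}\|_r\le E^*+e^{-\Gamma\ell/(rk)}\|W_0^{-1}\|_r\le(1+\eta)E^*.$$
In particular $\bar W_{S_\ell}\succeq I/(2E^*)$, so $\epsilon Z\preceq\eta\bar W_{S_\ell}$. Therefore $W_{S_\ell}\succeq(1-\eta)\bar W_{S_\ell}$, which proves the first bound.

For the second, use $1/\lambda_n(W)\le\|W^{-1}\|_r\le n^{1/r}/\lambda_n(W)$, together with $n^{1/r}\le e^\eta$ and $e^{-\eta}(1-\eta)/(1+\eta)\ge1-3\eta$. ∎

**Remark:** The number of steps does not depend on $E^*$, which may be extremely large. The admissible interval for $\epsilon$ contains a power of two, so one can try powers of two and keep the best output.

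### C. Tightness of the bounds

Some separation of the poles is necessary. For $A=-\frac12I_2$, $B_0=\operatorname{diag}(\sqrt N,1)$ and $b_\pm=(N,\pm1)^T$, each candidate gains $2/(N+2)$, while the pair gains at least $2/3$. The next result shows that $\mu$ is the right measure of separation for every set of distinct poles.

**Proposition 3.** Fix $n\ge2$ distinct stable poles, closed under conjugation.

(a) Let $c>39/\mu^2$, or let the poles be real and $c>2/(1+\mu^2)$. Then there is a real system with these poles, and a budget $k\le4$, for which $\gamma<c$ and $f(S_{greedy})<cf^*$.

(b) Let the poles be real and $c>4\mu^2/(1+\mu^2)^2$. Then *every* real matrix $A$ with these poles admits base and candidate actuators for which $\gamma<c$.

Part (b) shows that Proposition 1(b) is within a factor of two of the worst case for each individual $A$, including symmetric ones.

*Proof.* Fix a real $A$ with these poles. We specify inputs through $\hat b$, and the vectors $y,z$ in (4) through their coordinates in the basis $(v_i)$, omitting tildes.

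Define $i'$ by $a_{i'}=\bar a_i$, and call $\xi$ *symmetric* if $\xi_{i'}=\bar\xi_i$ for all $i$. Symmetric coordinate vectors correspond exactly to real inputs and real vectors. The conjugation $\xi\mapsto(\bar\xi_{i'})_i$ commutes with $G$, so the eigenvector $p$ in Lemma 1 can be chosen symmetric and of unit length. By (2), $\theta$ is symmetric, and hence so is $q$. Since $\mu>1$, the vectors $p$ and $q$ are orthogonal. Consequently,
$$\min_{s\in\mathbb R}\|(1-s)p\pm sq\|_G^2=\min_{s\in\mathbb R}\big((1-s)^2\mu+s^2/\mu\big)=\frac{\mu}{1+\mu^2}.\tag{8}$$

*Part (a): one target state.* Use a single base actuator with $\hat b_0=\mathbf 1$, so that $\|\cdot\|_{W_0}=\|\cdot\|_G$ in these coordinates. We will choose a symmetric $z$. Let $x$ be the corresponding real target in (4), and write $g_\Omega=x^TD_\Omega(\emptyset)x$.

Suppose that $\sum_{\omega\in\Omega}c_\omega\hat b_\omega=\mathbf 1$ with real $c_\omega$. Then for every $y$,
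$$p^*z=p^*(z-y)+\sum_\omega c_\omega\,p^*(\hat b_\omega\circ y).$$
Since $\|\xi\|_G^2\ge\mu|p^*\xi|^2$, the Cauchy–Schwarz inequality and (3)–(4) give
$$g_\Omega\ge\frac{\mu\,|p^*z|^2}{1+\sum_\omega c_\omega^2}.\tag{9}$$

For real poles, take $z=p$ and two candidates $\hat b_\pm=N(\mathbf 1\pm\theta)/2$. The test vectors $y=s(p\mp q)$ satisfy $\hat b_\pm\circ y=0$. By (8), and by (9) with $c_\pm=1/N$,
$$g_\pm\le\frac{\mu}{1+\mu^2},\qquad g_{\{+,-\}}\ge\frac{\mu}{1+2/N^2},\qquad x^TW_0^{-1}x=\mu.\tag{10}$$

For general poles, choose a symmetric $u$ with entries in $\{\pm1,\pm\mathrm i\}$ such that $\operatorname{Re}(u_i\bar p_iq_i)\ge|p_i|^2/\sqrt2$. At a real pole $\bar p_iq_i$ is real, so a real $u_i$ suffices there. Put $z=u\circ q$, so that $|p^*z|^2\ge1/2$.

Let $(\zeta_1,\dots,\zeta_4)=(1,-1,1/\sqrt2,-1/\sqrt2)$. For $\omega=1,2$, let $\hat b_\omega$ be $N$ times the indicator of $\{i:u_i=\zeta_\omega\}$. For $\omega=3,4$, let $\hat b_{\omega i}=1/(u_i-\zeta_\omega)$. The test vector $y=z-\zeta_\omega q$ makes $\hat b_\omega\circ y$ equal to $0$ in the first two cases and to $q$ in the last two. Hence $g_\omega\le3/(2\mu)$ for all four candidates. Checking the four possible values of $u_i$ shows that
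$$\frac4N(\hat b_1+\hat b_2)+\frac{3}{2\sqrt2}(\hat b_4-\hat b_3)=\mathbf 1.$$
Thus (9) gives $g_\Omega\ge\mu/(13/2+64/N^2)$.

In either construction, put $k=|\Omega|$. For large $N$ we have $k\max_\omega g_\omega<c\,g_\Omega$.

*Passing to the trace.* Choose a real $P$ with $PP^T=xx^T+\epsilon I$. Replace $A$ by $P^{-1}AP$ and each input $b$ by $P^{-1}b$. The poles are unchanged, and the new trace of the inverse Gramian is $x^T\bar W_S^{-1}x+\epsilon\operatorname{tr}\bar W_S^{-1}$. For small $\epsilon$ we obtain $k\max_\omega f(\omega)<cf(\Omega)$, and so $\gamma<c$. Rescale all inputs so that $\operatorname{tr}W_0^{-1}=1$.

*The greedy output.* We may assume $c\le1$. Choose $g$ with $\max_\omega f(\omega)<g<cf(\Omega)/k$, so that $kg<1$. Add $k$ candidates equal to $\sqrt t\,b_0$, where $t=g/(1-kg)$.

After $j<k$ of these copies have been chosen, the Gramian is $\kappa W_0$ with $\kappa=1+jt$. Another copy gains $t/(\kappa(\kappa+t))\ge g/\kappa$. An original candidate gains
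$$\kappa^{-1}\operatorname{tr}\big(W_0^{-1}-(W_0+W_\omega/\kappa)^{-1}\big)\le f(\omega)/\kappa<g/\kappa.$$
The algorithm therefore selects the $k$ copies. Their value is $kt/(1+kt)=kg<cf^*$.

*Part (b).* Let $U=\{i:\theta_i=1\}$. Both $U$ and $U^c$ are nonempty, since $q\ne\pm p$. The restrictions of $p$ to these sets are $(p+q)/2$ and $(p-q)/2$.

Use two base actuators, with $\hat b=\mathbf 1_U$ and $\hat b=\mathbf 1_{U^c}$. The quadratic form of $W_0$ then has matrix $G_{UU}\oplus G_{U^cU^c}$. Fix $l\in U$, and let $x^Tv_i$ equal $1$ for $i=l$ and $0$ otherwise. Then $z$ vanishes on $U^c$ and equals $G_{UU}^{-1}e_l$ on $U$. By (2), applied to the poles in $U$, none of its entries on $U$ is zero.

Let $\hat b_\pm$ have entries $\tau p_i/z_i$ on $U$ and $\pm p_i/\tau$ on $U^c$, and let $\tau\to0$. For $y=z\mp(2s-1)\tau^2\mathbf 1_{U^c}$ we have $\hat b_\pm\circ y=\tau((1-s)p+sq)$. Hence (8) gives
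$$g_\pm\le\frac{\tau^2\mu}{1+\mu^2}+O(\tau^4).$$
In $W_++W_-$, the cross terms between $U$ and $U^c$ cancel. The minimization (4) for the pair therefore reduces to the block $U$, on which $W_++W_-$ is $\tau^2$ times a fixed form. Expanding in $\tau^2$ gives
$$g_{\{+,-\}}=2\tau^2\Big\|\frac{p+q}2\Big\|_G^2+O(\tau^4)=\frac{\tau^2(1+\mu^2)}{2\mu}+O(\tau^4).$$
Thus $g_++g_-<c\,g_{\{+,-\}}$ for small $\tau$.

To pass to the trace without changing $A$, multiply entry $l$ of every $\hat b$, including those of the base, by $\epsilon$. As $\epsilon\to0$, the new trace of the inverse Gramian, multiplied by $\epsilon^2$, tends to $\|v_l\|^2\,x^T\bar W_S^{-1}x$. Hence $\gamma<c$ for small $\epsilon$. ∎

For real poles we can also determine the greedy approximation factor exactly and compare it with other algorithms. The comparison uses the Small-Set Expansion Hypothesis [16]. In a $d$-regular graph, the expansion of a $k$-vertex set is the number of edges leaving it, divided by $dk$. The hypothesis implies that, for every $\epsilon>0$, it is NP-hard, given a regular graph and $k$, to distinguish between the following cases: some $k$-set has expansion at most $\epsilon$; every $k$-set has expansion at least $1-\epsilon$.

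**Proposition 4.** Fix $\bar\mu>1$ and put $\Gamma=2/(1+\bar\mu^2)$. Over all budgets and all systems with distinct real poles and $\mu\le\bar\mu$,
$$\inf\frac{f(S_{greedy})}{f^*}=1-e^{-\Gamma}.$$
Under the Small-Set Expansion Hypothesis, it is NP-hard to achieve any fixed approximation factor larger than $\Gamma$ on this class.

*Proof.* Corollary 1 gives the lower bound on the infimum. For the other claims, fix $g>\Gamma/2$ and $\epsilon>0$. By (10) and the change of coordinates that follows it, there is a two-state system $(A_*,b_0,b_+,b_-)$ with distinct real poles, constant $\mu_*<\bar\mu$, and $\operatorname{tr}W_0^{-1}=1$, in which each candidate gains less than $g$ and the pair gains more than $1-\epsilon$.

*Combining copies.* Given $R>1$ and weights $w_1,\dots,w_L>0$, let $A=\bigoplus_{e=1}^LR^{2e}A_*$. We say that an input *acts as $b$ on block $e$* if its component in that block is $R^eb/\sqrt{w_e}$. Give each block its own base actuator, acting as $b_0$ there and as zero elsewhere. Let $f^{(e)}(S)\le1$ be the gain in the two-state system from the vectors by which $S$ acts on block $e$. We claim that, uniformly in $L$ as $R\to\infty$,
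$$\mu\to\mu_*,\qquad f(S)=\big(1+O(1/R)\big)\sum_ew_ef^{(e)}(S).\tag{11}$$

For poles in blocks $e\ne e'$ we have $C_{ij}=O(R^{-|e-e'|})$. Also, $\delta_i^2=\prod_{j\ne i}(1-C_{ij}^2)$. Summing over rows shows that $G$ differs by $O(1/R)$ in operator norm from a direct sum of copies of the two-state matrix $G_*$. This gives $\mu\to\mu_*$.

By (3), it also shows that every Gramian lies between $1-O(1/R)$ and $1+O(1/R)$ times its block diagonal part. The base Gramian is block diagonal. By (4), replacing $W_S$ by its block diagonal part changes $f(S)$ by a factor $1+O(1/R)$. The $e$-th diagonal block of each Gramian is the corresponding two-state Gramian divided by $w_e$, so (11) follows.

*The greedy factor.* We adapt the classical tight example for greedy coverage (see [1]). Fix $\beta>2g$ and an even $k>\beta$, and put $\nu=1-\beta/k$. Let $m_j=(\beta/k)\nu^{j-1}$ for $j\le k$, and $m_{k+1}=\nu^k$. These numbers sum to one.

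Use blocks $(i,j)$ of weight $2m_j/k$, for $1\le i\le k/2$ and $1\le j\le k+1$. Candidate $(i,\pm)$ acts as $b_\pm$ on all blocks $(i,\cdot)$. For $j\le k$, decoy $j$ acts as $Nb_0$ on all blocks $(\cdot,j)$. All other components are zero.

Consider the sum in (11) as $N\to\infty$. After decoys $1,\dots,j-1$ have been chosen, decoy $j$ gains $m_j$, and later decoys gain less. Each candidate $(i,\pm)$ gains at most $(2g/k)\nu^{j-1}<m_j$. These finitely many strict inequalities persist for large $N$ and $R$. The algorithm therefore selects the $k$ decoys, whose value tends to $1-\nu^k$. The $k$ other candidates together have value at least $1-\epsilon-O(1/R)$. Letting $k\to\infty$, $\epsilon\to0$ and $\beta,2g\to\Gamma$ proves the first claim.

*Hardness.* Perturb the two-state system to have rational data and $\operatorname{tr}W_0^{-1}\le1$, preserving the strict inequalities above. Given a $d$-regular graph, use one block of weight one for each edge and one candidate for each vertex. The two endpoints of an edge act on its block as $b_+$ and $b_-$.

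A $k$-set with expansion $\varphi$ has $(1-\varphi)dk/2$ internal edges and $\varphi dk$ outgoing edges. The maximum of the sum in (11) is thus at least $(1-\epsilon)^2dk/2$ in the first case of the hypothesis, and at most $(\epsilon+2g)dk/2$ in the second. The ratio of the second value to the first can be made arbitrarily close to $\Gamma$. The integer $R$ does not depend on the graph, so the instance has polynomial bit length. ∎

**Remark:** Since $(1-e^{-\Gamma})/\Gamma\to1$ as $\bar\mu\to\infty$, the hypothesis and $\mathrm P\ne\mathrm{NP}$ imply that the greedy algorithm is asymptotically optimal among polynomial-time algorithms on this class, including the leading constant.

## IV. Case Studies

Consider first a uniformly damped oscillator network $\ddot\psi+2\sigma\dot\psi+L\psi=Bu$, with $L$ symmetric and $L\succ\sigma^2I$. Its poles are $-\sigma\pm\mathrm i\nu_j$, where $\nu_j=\sqrt{\lambda_j(L)-\sigma^2}$. Suppose that the numbers $\pm\nu_j$ are pairwise at least $\Delta>0$ apart, and put $s=4\pi\sigma/\Delta$. In our notation, the inequality of Graham and Vaaler [17] (see also [18, (1.6)]) states that
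$$\frac{s}{e^s-1}\,I\preceq C\preceq\frac{se^s}{e^s-1}\,I.$$
Since $|p_i|=|q_i|$ in Lemma 1, we have $\mu^2=p^*Gp/q^*Gq\le\lambda_1(C)/\lambda_n(C)$. Proposition 1 therefore gives
$$\gamma\ge e^{-4\pi\sigma/\Delta}.$$
This holds for any number of oscillators and any base and candidate actuators. Table I lists some values.

**Table I.** Guarantees for uniformly damped oscillator networks, rounded down.

| $\sigma/\Delta$ | 0.001 | 0.01 | 0.05 | 0.1 |
|---|---|---|---|---|
| Lower bound on $\gamma$ | 0.98 | 0.88 | 0.53 | 0.28 |
| Lower bound on $f(S_{greedy})/f^*$ | 0.62 | 0.58 | 0.41 | 0.24 |

For comparison, take the base $B_0=\sqrt\epsilon\,I$ used in the simulations of [3], and let $\epsilon\to0$. The second bound in (1) and the bound $1/(1+h_\emptyset)$ are $O(\epsilon)$. The first bound in (1) is $O(\epsilon^2)$ if some candidate fails to control the network alone. In any case its limit is at most $|V|^{-2}$, because $\lambda_1(W_V)\ge|V|\min_\omega\lambda_n(W_\omega)$. The entries of Table I do not depend on $\epsilon$.

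If instead all poles lie in a fixed compact subset of the open left half-plane, then $\mu\ge1/\delta_1$ grows exponentially with $n$. By Proposition 3, no useful guarantee based only on the poles exists in that regime. Proposition 1(c) can still exempt selected modes from the conditioning requirement.

For example, let $A=-(L+\kappa I)$, where $L$ is the Laplacian of a connected undirected graph and $\kappa>0$. Let $J$ consist of the consensus mode. Then
$$\mu_J=\prod_{j<n}\Big(1+\frac{2\kappa}{\lambda_j(L)}\Big)\le e^{2\kappa\operatorname{tr}L^\dagger}.$$
When $\kappa\operatorname{tr}L^\dagger$ is bounded, $\gamma$ is at least a constant times $1/(1+h_J)$. Here $h_J$ involves only vectors orthogonal to $\mathbf 1$, so the base actuators may control the consensus mode arbitrarily poorly.

## V. Conclusions

The constant of interpolation of the poles determines the worst-case submodularity ratio of the average control energy, exactly for real poles and within a factor of $39$ in general. Consequently, a family of pole sets admits a uniform greedy guarantee, over all systems with those poles, if and only if it satisfies Carleson's separation condition uniformly. The same matrix inequality gives guarantees for the minimum eigenvalue and removes the need for base actuators, at the cost of a larger budget. The exact constant for complex poles remains open. So does the best polynomial-time factor for real poles, which lies between $1-e^{-\Gamma}$ and, under the stated hypothesis, $\Gamma$.
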